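\documentclass[a4paper,11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\eps}{\varepsilon}
\newcommand{\D}{\mathcal{D}}
\newcommand{\Pa}{\mathcal{P}}
\newcommand{\I}{\mathbb{I}}

\title[Optimal cost tails for unbiased simulation]{Optimal cost tails for unbiased simulation of heavy-tailed series with power or geometric weights}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Hult, Juneja and Murthy estimate $P\{S>b\}$ without bias, for a series $S=\sum_n a_nX_n$ with i.i.d.\ regularly varying $X_n$, by stopping at a random level. We determine how light the tail of the cost $T$ of an unbiased estimator can be. Here $T$ counts draws from, and evaluations of, the distribution of $X_n$. Consider the laws whose density and $p$-th moment, for some $p>2$, are bounded by a sufficiently large constant. Every estimator that is unbiased with bounded variance on this class has $P\{T\ge k\}\ge (k!)^{-\gamma-o(1)}$ in the worst case, where $\gamma=2$ for strictly decreasing weights $a_n\asymp n^{-\beta}$, $\beta>1$, and $\gamma=1$ for $a_n=\rho^n$. We construct estimators that attain these exponents uniformly in $b$, and have vanishing relative error when the tail is regularly varying with known index $\alpha>2$. Thus the series that converges faster has the heavier optimal cost tail. For the Pareto example of Hult, Juneja and Murthy, where the law is known, we also show that no semialgebraic algorithm of bounded length is unbiased for all large $b$.
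\end{abstract}

\maketitle

\section{Introduction}

Given i.i.d.\ heavy-tailed random variables $(X_n:n\ge1)$ with distribution function $F$, and summable weights $(a_n:n\ge1)$, this paper asks how quickly an unbiased estimator of the tail probabilities of
\[ S=\sum_{n\ge1}a_nX_n \]
can terminate. Hult, Juneja and Murthy \cite{HJM} gave an unbiased estimator of $P\{S>b\}$ whose relative error vanishes as $b\to\infty$ and whose expected cost is bounded. They combine conditional Monte Carlo \cite{AK} with truncation at a random level \cite{McL,RG}. They motivate the random level by suggesting that a fixed amount of simulation would leave a bias.

Let $T$ be the number of draws from $F$ and evaluations of $F$ in one run. For fixed $b$, the algorithm of \cite{HJM} reaches level $n$ with probability of order $a_n$. Hence $T$ has an exponential tail when $a_n=\rho^n$. It has a tail of order $k^{1-\beta}$ when $a_n\asymp n^{-\beta}$, and infinite variance if $\beta\le3$. This tail determines the completion time when replications run in parallel \cite{WBG}.

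We find how far the tail can be improved. Put $\gamma=2$ for strictly decreasing weights $a_n\asymp n^{-\beta}$ with $\beta>1$, and $\gamma=1$ for $a_n=\rho^n$. For the laws whose density and $p$-th moment ($p>2$) are bounded by a sufficiently large constant, we prove that
\begin{itemize}
\item[1)] there is an unbiased estimator with bounded variance and $P\{T\ge k\}\le(k!)^{-\gamma+o(1)}$, uniformly in $b$ and $F$, whose relative error vanishes if the tail of $F$ is regularly varying with known index $\alpha>2$ (Theorem \ref{T-UP});
\item[2)] at each fixed $b$, every unbiased estimator with bounded variance has $\sup_FP\{T\ge k\}\ge(k!)^{-\gamma-o(1)}$, even if only laws satisfying all the distributional assumptions of \cite{HJM} are allowed (Theorem \ref{T-LOW}).
\end{itemize}

The order of the two exponents is the reverse of what truncation suggests. The reason can be seen in the characteristic function $\prod_n\phi(a_nt)$ of $S$. With power weights, most of the $k$ factors that matter examine $F$ at comparable scales. One grid of about $k$ evaluations serves them all, and leaves an error of about $1/k$ in each. With geometric weights, the factors examine $F$ at exponentially separated scales, which no such grid resolves. The only gain then comes from the near orthogonality of these scales, and it is about $1/\sqrt k$ per factor.

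Later unbiased estimators for heavy-tailed recursions \cite{CRZ} and L\'evy processes \cite{WR} also use a random truncation level. We know of no earlier estimator of $P\{S>b\}$ for these classes with a superexponential cost tail, and of no earlier lower bound on that tail. When only draws are available, an unbiased estimator of fixed sample size can only estimate a polynomial functional of $F$ \cite{Hal}. Nacu and Peres \cite{NP} relate the cost tail of a Bernoulli factory to polynomial approximation. These arguments do not apply directly here, because one evaluation of $F$ can reveal the parameter of a one-parameter family. We hide $k$ bits in disjoint bumps, as in Bakhvalov's bounds for integration \cite{Bak}, and use the fact that the degree of a decision tree is at most its depth \cite{NS}. The main work is to find bumps for which $P\{S>b\}$ has a large term of degree $k$. Our estimators borrow from the Poisson estimator \cite{BPRF}, from symmetrized unbiased statistics \cite{Hal}, and from adaptive quadrature for monotone functions \cite{Nov}.

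Section \ref{S-NOT} states the problem. Section \ref{S-METH} constructs the estimators and Section \ref{S-AN} analyses them. Section \ref{S-LOW} proves the lower bound. Section \ref{S-EX} treats the numerical example of \cite{HJM}. Three technical lemmas are proved in the appendix.

\section{Notation and problem statement}\label{S-NOT}

The following assumption on the weights is in force throughout.

\begin{assumption}\label{A-W}
We have $1>a_1>a_2>\cdots>0$, and one of the following holds.
\begin{itemize}
\item[(P)] $c_1n^{-\beta}\le a_n\le c_2n^{-\beta}$ for some $\beta>1$ and $c_1,c_2>0$. Then $\gamma:=2$.
\item[(G)] $a_n=\rho^n$ for some $\rho\in(0,1)$. Then $\gamma:=1$.
\end{itemize}
\end{assumption}

Put $A=\sum_na_n$. In case (P), comparison with an integral gives
\begin{equation}\label{E-PROD}
\prod_n(1+za_n)\le\exp(Cz^{1/\beta}),\qquad z>0.
\end{equation}

Fix $\alpha>2$ and $p\in(2,\alpha\wedge4)$, and write $\bar F=1-F$. For $M\ge1$, let $\D_M$ be the class of laws that have a density bounded by $M$ and satisfy $E|X|^p\le M$. The variance analysis in \cite{HJM} also uses a bounded density and a moment of order above two. We need the next assumption only for vanishing relative error.

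\begin{assumption}\label{A-RV}
$\bar F(x)=x^{-\alpha}L(x)$ with $L$ slowly varying.
\end{assumption}

Let $\Pa_M$ consist of the laws in $\D_M$ that have mean zero, are bounded below, and satisfy $\bar F(x)=cx^{-\alpha}$ for some $c>0$ and all large $x$. These laws satisfy all the assumptions on $F$ in \cite{HJM}.

An \emph{algorithm} knows $b$, $\alpha$ and the weights, and has its own source of randomness. It learns about $F$ through \emph{calls}. A call returns either an independent draw from $F$, or the value $F(x)$ at a chosen point $x$. Each decision may be any measurable function of the internal randomness and the earlier answers. After an almost surely finite number $T$ of calls, the algorithm returns $Z(b)$. It is unbiased for $F$ if $Z(b)$ is integrable with mean
\[ \Psi(F):=P_F\{S>b\}. \]
Other computation is not counted in $T$. We bound it for our estimators in Section \ref{S-COMP}.

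Let $\phi$ be the characteristic function of $F$. For a finite set $B$ of indices, put
\[ S^{(-B)}=\sum_{n\notin B}a_nX_n,\qquad \Phi_B(t)=\prod_{n\notin B}\phi(a_nt), \]
and let $g_B$ be the density of $S^{(-B)}$. We write $\ell_j=\log(j+3)$. The constants $C,c>0$ may change from line to line. Unless we say otherwise, they depend only on the weights, $\alpha$, $p$, $M$ and a bound on $|B|$.

\section{Simulation methodology}\label{S-METH}

In place of a truncation level, we draw a frequency $t$ at random and estimate the whole product $\Phi_B(t)$. This gives estimators of densities, from which we assemble an estimator of $P\{S>b\}$. In this section $F\in\D_M$.

\subsection{Local estimators}

Fix $t\neq0$. Put $\omega_n=a_nt$ and
\[ N=N(t):=\#\{n:|\omega_n|\ge1\},\qquad\text{so that } |t|<1/a_{N+1}. \]
Let $\lambda=1$ in case (G) and $\lambda=N+3$ in case (P). Draw a Poisson number of independent indices from the distribution $(a_n/A)$, the mean number being $\lambda|t|A$. Call the indices that occur \emph{marked}. There are finitely many, and each $n$ is marked independently with probability
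\[ \mu_n=1-e^{-\lambda|\omega_n|}. \]

\subsubsection{Estimator of $\Phi_B(t)$ for geometric weights}
Let $n_1,\dots,n_m$ be the indices $n\le N$ outside $B$. Take $m$ draws $X'_1,\dots,X'_m$ and put
\[ U=\frac1{m!}\sum_{\sigma}\prod_{j=1}^m\exp\big(\ii\omega_{n_j}X'_{\sigma(j)}\big), \]
where $\sigma$ runs over permutations, and $U=1$ if $m=0$. Take a further draw $X''_n$ for each marked $n>N$ outside $B$. Return
\[ W_B(t)=U\prod_{n>N,\ n\notin B,\ n\text{ marked}}\Big(1+\frac{e^{\ii\omega_nX''_n}-1}{\mu_n}\Big). \]

\subsubsection{Estimator of $\Phi_B(t)$ for power weights}
Here we use evaluations of $F$ as a control variate. The following lemma is proved in the appendix.

\begin{lemma}\label{L-GRID}
Let $m\ge2$ be a power of two. The values of $F$ at the points $l/(m-|l|)$, for integers $|l|<m$, determine a characteristic function $\phi_m$ with the following property. For any $\omega$, one further call yields a random variable $D_m(\omega)$ such that
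\[ \phi_m(\omega)+ED_m(\omega)=\phi(\omega),\qquad |D_m(\omega)|\le C|\omega|/m. \]
\end{lemma}

These grids are nested. Let $m_j$ be the least power of two that is at least $2\vee(j/\ell_j)$, and let $r_j=\ell_j^3/j^2$. The sequence $(m_j:j\ge1)$ is nondecreasing, and $(r_j:j\ge1)$ is decreasing and bounded by $3$.

Start a counter at $j=j_0:=\lceil\ell_N\rceil$. Visit the marked indices $n\notin B$ in increasing order, and at each do the following.
\begin{itemize}
\item[1)] Evaluate $F$ at those points of the grid for $m_j$ where it is not yet known.
\item[2)] Put $\nu_n=1-e^{-r_j|\omega_n|}$, and toss a coin $\xi_n\in\{0,1\}$ with mean $\nu_n/\mu_n\le1$.
\item[3)] Put
\[ Y_n=1+\frac{\phi_{m_j}(\omega_n)-1}{\mu_n}+\frac{\xi_n}{\nu_n}D_{m_j}(\omega_n), \]
generating $D_{m_j}(\omega_n)$ only if $\xi_n=1$. In that case increase $j$ by one.
\end{itemize}
For unmarked $n$ put $Y_n=1$ and $\xi_n=0$. Return $W_B(t)=\prod_{n\notin B}Y_n$. As corrections accumulate, the grid becomes finer, so further corrections can be made more rarely.

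\subsubsection{Estimators of densities}
Draw $N\ge0$ with probability $w_N$, where
\[ w_N\propto e^{-N/\ell_N}\ \text{ in case (P)},\qquad w_N\propto\ell_N^{2N}/N!\ \text{ in case (G)}. \]
Then draw $t$ uniformly from $\{t:N(t)=N\}$. Let $w(t)$ be the resulting density of $t$. The next result is proved in Section \ref{S-LOC}.

\begin{proposition}\label{P-LOC}
For every $t\neq0$ we have $EW_B(t)=\Phi_B(t)$. There is $\theta=\theta(M)<1$ such that, with $N=N(t)$,
\begin{equation}\label{E-W}
E|W_B(t)|^2\le\begin{cases}C\theta^N&\text{in case (P)},\\ C^{N+1}\ell_N^N/N!&\text{in case (G)}.\end{cases}
\end{equation}
If $t$ is drawn from $w$, the number $T_0$ of calls used by $W_B(t)$ satisfies $P\{T_0\ge k\}\le(k!)^{-\gamma+o(1)}$, uniformly in $F$ and $B$.
\end{proposition}

In particular, $\Phi_B(t)$ decays faster than every power of $|t|$, uniformly over $F\in\D_M$ and sets $B$ of bounded size. So $g_B$ is smooth, and each of its derivatives is uniformly bounded. With $t$ drawn from $w$, define
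\[ \hat g_B(y)=\frac{\operatorname{Re}\big(e^{-\ii ty}W_B(t)\big)}{2\pi w(t)},\qquad
\hat g'_B(y)=\frac{\operatorname{Re}\big(-\ii te^{-\ii ty}W_B(t)\big)}{2\pi w(t)}. \]

We also need an estimator that is small when $|y|$ is large. Put $G_0(B,y)=\hat g_B(y)$. For $d=0,1$, put $G_{d+1}(B,y)=\hat g_B(y)$ if $|y|\le1$. If $|y|>1$, draw $J$ from $(a_n/A)$ and $X$ from $F$, and put
\[ G_{d+1}(B,y)=\frac{AX}{y}\,\I(J\notin B)\,G_d\big(B\cup\{J\},\,y-a_JX\big). \]

\begin{lemma}\label{L-DENS}
The estimators $\hat g_B(y)$ and $\hat g'_B(y)$ have means $g_B(y)$ and $g_B'(y)$, and second moments at most $C$. The estimator $G_2(B,y)$ has mean $g_B(y)$ and second moment at most $C(1+|y|)^{-p}$.
\end{lemma}

\begin{proof}
Let $s_N$ be the right side of \eqref{E-W}. The set $\{t:N(t)=N\}$ lies in $[-1/a_{N+1},1/a_{N+1}]$. So the second moments of $\hat g_B(y)$ and $\hat g'_B(y)$ are at most
\[ \int(1+t^2)\frac{E|W_B(t)|^2}{w(t)}\,dt\le C\sum_N\frac{s_N}{a_{N+1}^4w_N}<\infty. \]
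Fourier inversion gives their means. Next,
\[ yg_B(y)=\sum_{n\notin B}a_nE\big[Xg_{B\cup\{n\}}(y-a_nX)\big]. \]
Indeed, both sides are continuous, and both integrate against any bounded function $h$ to give $E[S^{(-B)}h(S^{(-B)})]$. Hence $G_1$ and $G_2$ are unbiased, and $EG_1^2(B,y)\le C(1+|y|)^{-2}$. For $|y|>1$ it follows that
\[ EG_2^2(B,y)\le\frac C{y^2}E\frac{X^2}{(1+|y-a_JX|)^2}
\le\frac C{y^2}\Big(\frac1{y^2}+E\big[X^2;|X|>|y|/2\big]\Big)\le\frac C{|y|^p}.\qedhere \]
\end{proof}

\subsection{Simulation of $P\{S>b\}$}

We expand $\Psi$ along a path that removes the right tail of $F$. The following lemma is proved in the appendix.

\begin{lemma}\label{L-DIFF}
Let $F,G\in\D_M$, $F_s=(1-s)F+sG$ and $h=\bar G-\bar F$. Write $g_{s,B}$ for the density $g_B$ under $F_s$. Then $\psi(s)=\Psi(F_s)$ is smooth on $[0,1]$, and for $r\ge1$,
\[ \psi^{(r)}(s)=(-1)^{r-1}\sum_{n_1,\dots,n_r\text{ distinct}}\ \int_{\mathbb R^r}
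g^{(r-1)}_{s,\{n_1,\dots,n_r\}}\Big(b-\sum_ja_{n_j}x_j\Big)\prod_ja_{n_j}h(x_j)\,dx. \]
In particular $|\psi^{(r)}|\le C_r$, uniformly in $F$, $G$ and $b$.
\end{lemma}

Put $x_b=b/A$ and $H(x)=\bar F(x)\big(1\wedge(x-x_b+1)^+\big)$, and let $\bar F_s=\bar F-sH$. This is the tail of $X\wedge X^*$, where $X^*$ is independent of $X$, is uniform on $[x_b-1,x_b]$ with probability $s$, and is infinite otherwise. So $F_s\in\D_{M+1}$, and a call to $F_s$ costs one call to $F$.

Under $F_1$ we have $S\le Ax_b=b$, so $\Psi(F_1)=0$. Taylor's formula gives $\psi(0)=-\psi'(0)-\int_0^1(1-s)\psi''(s)\,ds$. With $v_n=\bar F((b+1)/a_n)$, this reads
\begin{align}
P\{S>b\}={}&\sum_nv_n+\sum_n\int\Big[H\Big(\frac{b-y}{a_n}\Big)-v_n\Big]g_{\{n\}}(y)\,dy\notag\\
&+\int_0^1(1-s)\sum_{n\ne m}a_na_m\iint g'_{s,\{n,m\}}(b-a_nx-a_mx')H(x)H(x')\,dx\,dx'\,ds.\label{E-DEC}
\end{align}
We estimate the three terms independently, using the probability densities
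\[ \kappa(x)=\frac{x_b+1}{(x+2)^2}\,\I(x>x_b-1),\qquad q(y)=\frac1{2(e+|y|)\log^2(e+|y|)}, \]
and $q_n(y)=\frac12q(y)+\frac1{2a_n}\kappa\big(\frac{b-y}{a_n}\big)$.
\begin{itemize}
\item[1)] As in \cite{HJM}, draw $J$ with probabilities $\pi_n\propto a_n^\alpha+a_n/(b+1)$. Put $Z_0=v_J/\pi_J$.
\item[2)] Draw $J$ from $(a_n/A)$ and $Y$ from $q_J$. Put
\[ Z_1=\frac A{a_J}\cdot\frac{H((b-Y)/a_J)-v_J}{q_J(Y)}\,G_2(\{J\},Y). \]
\item[3)] Draw $s$ uniformly from $[0,1]$, $J,J'$ from $(a_n/A)$, and $V,V'$ from $\kappa$. Running the local estimator with $F_s$ in place of $F$, put
\[ Z_2=A^2(1-s)\,\I(J\ne J')\,\frac{H(V)H(V')}{\kappa(V)\kappa(V')}\,\hat g'_{\{J,J'\}}(b-a_JV-a_{J'}V'). \]
\end{itemize}
The estimator is $Z(b)=Z_0+Z_1+Z_2$. It does not depend on $M$ or $p$.

\section{Analysis of variance and cost of $Z(b)$}\label{S-AN}

This section proves the following result.

\begin{theorem}\label{T-UP}
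Under Assumption \ref{A-W}, the following hold for every $M\ge1$.
\begin{itemize}
\item[(a)] $Z(b)$ is unbiased for all $F\in\D_M$ and $b>0$, and $E_FZ^2(b)\le C$.
\item[(b)] If $F\in\D_M$ satisfies Assumption \ref{A-RV}, then $E_FZ^2(b)/P_F\{S>b\}^2\to1$ as $b\to\infty$.
\item[(c)] $P_F\{T\ge k\}\le(k!)^{-\gamma+o(1)}$ as $k\to\infty$, uniformly in $b>0$ and $F\in\D_M$.
\end{itemize}
\end{theorem}

\subsection{Uniform bounds for the local estimators}\label{S-LOC}

We prove Proposition \ref{P-LOC}. We use the inequality $(1-e^{-x})^{-1}\le1+1/x$ and the next lemma, which is proved in the appendix.

\begin{lemma}\label{L-CF}
Let $F\in\D_M$.
\begin{itemize}
\item[(a)] There is $\theta=\theta(M)\in[1/2,1)$ such that $|\phi(\omega)|\le\theta$ for $|\omega|\ge1$.
\item[(b)] In case (G), the matrix $\Gamma=\big(\phi(\omega_{n_j}-\omega_{n_l})\big)_{j,l\le m}$ has operator norm at most $C\ell_N$.
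\end{itemize}
\end{lemma}

\subsubsection{Geometric weights}
Clearly $EU=\prod_j\phi(\omega_{n_j})$. Expanding the square gives $E|U|^2=\operatorname{per}(\Gamma)/m!$, where per denotes the permanent. For the unit vector $v=(m!)^{-1/2}\sum_\sigma e_{\sigma(1)}\otimes\dots\otimes e_{\sigma(m)}$, we have
\[ \operatorname{per}(\Gamma)=\langle\Gamma^{\otimes m}v,v\rangle\le\|\Gamma\|^m. \]
Since $N-|B|\le m\le N$, Lemma \ref{L-CF}(b) gives $E|U|^2\le C^{N+1}\ell_N^N/N!$.

Assign the factor $1$ to unmarked indices. Then the factors with $n>N$, $n\notin B$, are independent of each other and of $U$. The $n$-th has mean $\phi(\omega_n)$ and second moment at most $1+\omega_n^2EX^2/\mu_n\le1+C|\omega_n|$. As $\sum_{n>N}|\omega_n|\le1/(1-\rho)$, the partial products are bounded by $C$ in $L^2$. They are also eventually constant. This proves unbiasedness and \eqref{E-W}.

Given $t$, the number of marked $n>N$ is stochastically smaller than a Poisson variable with mean $1/(1-\rho)$. Therefore
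\[ P\{T_0\ge k\}\le\sum_{j\ge k}\sum_{N\le j}\frac{C^j\ell_j^{2j}}{N!\,(j-N)!}=\sum_{j\ge k}\frac{(2C\ell_j^2)^j}{j!}=(k!)^{-1+o(1)}. \]

\subsubsection{Power weights}
Let $n\notin B$, and condition on the marks, coins and calls at the indices below $n$. This fixes the counter $j\ge j_0$, and $\xi_n=1$ with conditional probability $\nu_n=1-e^{-r_j|\omega_n|}$. By Lemma \ref{L-GRID}, $Y_n$ has conditional mean $\phi(\omega_n)$, and $|\phi_{m_j}(\omega_n)-1|\le C|\omega_n|$. So the conditional variance of $Y_n$ is at most
\[ C\omega_n^2\Big(\frac1{\mu_n}-1\Big)+\frac{C\omega_n^2}{m_j^2\nu_n}
\le C\Big(\frac{|\omega_n|}{N+3}+\frac{|\omega_n|}{m_j^2r_j}+\frac{\omega_n^2}{m_j^2}\Big)
\le\eta|\omega_n|+\eta^2\omega_n^2, \]
where $\eta=C/\ell_{j_0}$. Here we used $m_j^2r_j\ge\ell_j$ and $m_j\ge c\ell_j$. Note that $\eta\to0$ as $N\to\infty$.

The conditional second moment of $Y_n$ is therefore at most $(1+2\eta|\omega_n|)^2$. For $n\le N$, Lemma \ref{L-CF}(a) improves this to $\theta^2(1+2\eta|\omega_n|)^2$. The partial products are thus bounded in $L^2$, which gives unbiasedness. By \eqref{E-PROD} and $|t|\le C(N+1)^\beta$,
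\[ E|W_B(t)|^2\le\theta^{2(N-|B|)}\exp\big(C\eta^{1/\beta}(N+1)\big)\le C\theta^N. \]

Let $K=\sum_n\xi_n$ be the number of corrections. Summing over the positions of the first $k$ corrections gives
\[ P\{K\ge k\mid t\}\le r_1\cdots r_k\,|t|^k\sum_{n_1<\dots<n_k}a_{n_1}\cdots a_{n_k}
\le\frac{\ell_k^{3k}}{(k!)^2}\,C^k\Big(\frac{N+1}k\Big)^{\beta k}. \]
In the last step we bounded the sum by $z^{-k}\prod_n(1+za_n)$ with $z=k^\beta$, and used \eqref{E-PROD}. If $k$ is large and $N\ge k\ell_k^3$, then $(N+1)^{\beta k}\le e^{N/(2\ell_N)}$. Hence $E(N+1)^{\beta k}\le(Ck\ell_k^3)^{\beta k}$, and
\[ P\{K\ge k\}\le(C\ell_k^{3+3\beta})^k/(k!)^2=(k!)^{-2+o(1)}. \]

The grids are nested, so $T_0\le K+2m_{j_0+K}$. Thus $T_0\ge k$ implies $j_0\ge k$ or $K\ge k-2m_{2k}$. The first event has probability at most $\exp(-e^{k/2})$ for large $k$. Since $m_{2k}=o(k)$, the second has probability at most $(k!)^{-2+o(1)}$. This completes the proof of Proposition \ref{P-LOC}. \qed

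\subsection{Proof of Theorem \ref{T-UP}}

Put $I_b=\int H^2/\kappa$, and let $\zeta$ be the finite measure with density $(1+|y|)^{-p}/q(y)$. By Lemma \ref{L-DENS},
\begin{equation}\label{E-Z}
EZ_0^2=\sum_n\frac{v_n^2}{\pi_n},\qquad
EZ_1^2\le\sum_n\frac C{a_n}\int\frac{\big[H(\frac{b-y}{a_n})-v_n\big]^2}{(1+|y|)^pq_n(y)}\,dy,\qquad EZ_2^2\le CI_b^2.
\end{equation}
The second component of $q_n$ gives
\begin{equation}\label{E-H}
\int H^2\Big(\frac{b-y}{a_n}\Big)\frac{dy}{q_n(y)}\le2a_n^2I_b.
\end{equation}

(a) Markov's inequality gives $v_n\le Ma_n/(b+1)$ and $\bar F(x)\le C(x+2)^{-2}$ for $x\ge-1$. The latter implies $I_b\le C$. Also $\pi_n\ge ca_n/(b+1)$. The integral in \eqref{E-Z} is at most $4a_n^2I_b+4v_n^2\zeta(\mathbb R)$. So all three second moments are at most $C$. By Fubini's theorem, the three means are the terms of \eqref{E-DEC}.

(b) Constants may now depend on $F$. Potter's bounds and Karamata's theorem \cite[Section 1.5]{BGT} give, for all large $b$ and all $n$,
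\begin{equation}\label{E-POT}
v_n\le\bar F\Big(\frac b{2a_n}\Big)\le Ca_n^{\alpha-1/2}\bar F(b),\qquad I_b\le Cb^2\bar F^2(b).
\end{equation}
Put $\Lambda=\sum_na_n^\alpha$. For each $n$ we have $v_n/\bar F(b)\to a_n^\alpha$ and $\pi_n\to a_n^\alpha/\Lambda$, and $\pi_n\ge ca_n^\alpha$. Dominated convergence gives
\[ EZ_0\sim\Lambda\bar F(b),\qquad EZ_0^2\sim\Lambda^2\bar F^2(b). \]

Split the integral in \eqref{E-Z} at $y=b/2$. For $y\le b/2$, the ratio $[H((b-y)/a_n)-v_n]/\bar F(b)$ is bounded in absolute value by $Ca_n$, by \eqref{E-POT}. For fixed $n$ and $y$ it tends to zero, because $a_n<A$ implies $(b-y)/a_n\ge x_b$ for large $b$. By dominated convergence in $n$ and with respect to $\zeta$, this part contributes $o(\bar F^2(b))$. By \eqref{E-H}, the part $y>b/2$ contributes at most
\[ C\sum_n\frac1{a_n}\Big(v_n^2\,\zeta\big((b/2,\infty)\big)+b^{-p}a_n^2I_b\Big)=o(\bar F^2(b)), \]
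since $p>2$. Finally, $EZ_2^2\le Cb^4\bar F^4(b)=o(\bar F^2(b))$, since $\alpha>2$. Hence $P\{S>b\}=EZ(b)\sim\Lambda\bar F(b)$ and $EZ^2(b)\sim\Lambda^2\bar F^2(b)$.

(c) We have $T\le7+T'+T''$, where $T'$ and $T''$ are the independent costs of the two local estimators. For each $\delta\in(0,1)$, Proposition \ref{P-LOC} gives
\[ P\{T'+T''\ge k\}\le\sum_{j=0}^kP\{T'\ge j\}P\{T''\ge k-j\}\le C_\delta(k+1)\Big(\frac{2^k}{k!}\Big)^{\gamma-\delta}. \]
This proves the theorem. \qed

\subsection{A note on the remaining computational effort}\label{S-COMP}

Charge unit cost for arithmetic operations, elementary functions, access to $a_n$, and draws from the distributions $(a_n/A)$, $(a_n^\alpha/\Lambda)$, $(w_N)$, the uniform law and the Poisson laws. Take the normalizing constants as known. In case (P), the work of a local estimator is polynomial in $N$ and in a Poisson variable with mean $O((N+3)^{\beta+1})$, and $N$ has all moments. In case (G), the Poisson mean is $O(\rho^{-N})$, Ryser's formula computes the permanent defining $U$ in $O(N^22^N)$ operations, and $N$ has all exponential moments. So every moment of the total work is bounded uniformly in $b$ and $F$. The factorial tail is claimed only for the number of calls, and we have not tried to make the constants practical.

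\section{A lower bound for every unbiased estimator}\label{S-LOW}

Put $b_0=A(a_1+a_2)/(a_1-a_2)$. This section shows that the exponents in Theorem \ref{T-UP} cannot be improved.

\begin{theorem}\label{T-LOW}
Let Assumption \ref{A-W} hold. Fix $b>0$ and $M\ge3(1\vee b_0/b)$. Consider an algorithm that is unbiased for every $F\in\Pa_M$, and put $\tau_k=\sup_{F\in\Pa_M}P_F\{T\ge k\}$. Then $\tau_k>0$ for every $k$. If also $\sup_{F\in\Pa_M}E_FZ^2(b)<\infty$, then
\[ \tau_k\ge(k!)^{-\gamma-o(1)}\qquad\text{as }k\to\infty. \]
\end{theorem}

This is a worst-case bound, and the laws used to prove it depend on $k$ and $b$. If $b<b_0$, multiplying $X$ by $b/b_0$ maps $\Pa_3$ into $\Pa_M$ and turns the problem at level $b_0$ into the problem at level $b$. So we may assume that $b\ge b_0$ and $M=3$. Constants in this section may depend on $b$ and on the variance bound, but not on $k$.

\subsection{Reduction to a mixed difference}

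A \emph{$k$-cell family} is a family of laws $(F_\eps:\eps\in\{0,1\}^k)$ on $[-1,1]$, each with mean zero and density at most $2$, of the form
\[ \bar F_\eps=\bar F_0+\sum_{j=1}^k\eps_jh_j. \]
Here the functions $h_j$ vanish outside pairwise disjoint sets, each a finite union of open intervals. For a function $\varphi$ of $\eps$, put
\[ \Delta\varphi=\sum_\eps(-1)^{k-|\eps|}\varphi(\eps),\qquad|\eps|=\sum_j\eps_j. \]
Applied to a monomial, $\Delta$ gives $1$ if all $k$ variables occur in it, and $0$ otherwise.

Let $S'=\sum_{n\ge2}a_nX_n$ and $A'=A-a_1$, and define $\delta(y)=\Delta P_{F_\eps}\{S'>y\}$. This function vanishes outside $[-A',A']$. Integration by parts gives
\begin{equation}\label{E-TR}
\Delta E_{F_\eps}e^{zS'}=z\int e^{zy}\delta(y)\,dy,\qquad z\in\mathbb C.
\end{equation}

\begin{lemma}\label{L-RED}
Consider an unbiased algorithm as in Theorem \ref{T-LOW} and any $k$-cell family. If $\tau_k=0$, then $\int|\delta|=0$. If the second moment is bounded on $\Pa_3$, then for every integer $r\ge2$,
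\[ \int|\delta(y)|\,dy\le C_r2^k\tau_k^{(r-1)/(2r)}, \]
where $C_r$ does not depend on $k$ or on the family.
\end{lemma}

\begin{proof}
We first add a jump that moves $\delta$ to the level $b$. Consider the two probability densities on $[-A,A]$ proportional to $1+\I(\delta>0)$ and to $1+\I(\delta<0)$. Both are at most $1/A$, and at least one of them, say $f_Y$, satisfies $|\int\delta f_Y|\ge\int|\delta|/(8A)$. Let $G$ be the law of $\pm(b-Y)/a_1$, where $Y$ has density $f_Y$ and the sign is fair and independent. Then $G$ has mean zero, density at most $1$, and $p$-th moment at most $1/s_0$, where $s_0=(a_1/(b+A))^p$. Put
\[ F_{\eps,s}=(1-s)F_\eps+sG,\qquad D(s)=2^{-k}\Delta\Psi(F_{\eps,s}). \]
Lemma \ref{L-DIFF} gives $|D^{(r)}|\le C_r$. After integration by parts, it also gives
\[ \frac d{ds}\Psi(F_{\eps,s})\Big|_{s=0}=\sum_n\int P_{F_\eps}\{S^{(-\{n\})}>b-a_nx\}\,d(G-F_\eps)(x). \]
Under $F_\eps$ we have $S^{(-\{n\})}\le A-a_n$, so the integrand vanishes for $x\le1$. For $n\ge2$ it vanishes on the whole support of $G$, because $b\ge b_0$ implies $b-a_2(b+A)/a_1\ge A$. Only $n=1$ and the positive half of $G$ remain. Hence
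\begin{equation}\label{E-D1}
D'(0)=2^{-k-1}\int\delta f_Y.
\end{equation}

Next we bound $D(s)$ for $s\in[0,s_0]$. Fix a law $F_*$ in some $\Pa_{M'}$. For small $u>0$, all the laws $\tilde F_\eps=(1-u)F_{\eps,s}+uF_*$ belong to $\Pa_3$. The value $\tilde F_\eps(x)$ depends on at most one coordinate of $\eps$, which is determined by $x$. The values at the endpoints of the cell intervals do not depend on $\eps$. So the quantile $\tilde F_\eps^{-1}(v)$ also depends on at most one coordinate, which is determined by $v$.

Realize each draw as the quantile at an independent uniform variable. Condition on these variables and on the internal randomness. The algorithm is then a decision tree that reads at most one coordinate of $\eps$ per call. Hence $Z(b)\I(T<k)$ is a polynomial in $\eps$ of degree less than $k$, and $\Delta$ annihilates it. By unbiasedness,
\[ \Delta\Psi(\tilde F_\eps)=\Delta E_{\tilde F_\eps}[Z(b);T\ge k]. \]
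Let $u\to0$, using the continuity given by Lemma \ref{L-DIFF}. If $\tau_k=0$, then $D=0$ on $[0,s_0]$, and the first claim follows from \eqref{E-D1}.

If the second moment is bounded, the Cauchy--Schwarz inequality gives $|D|\le C\sqrt{\tau_k}$ on $[0,s_0]$. For $0<h\le s_0$, the Taylor polynomial of $D$ at zero of degree $r-1$ is then bounded on $[0,h]$ by $C_r(\sqrt{\tau_k}+h^r)$. All norms on polynomials of this degree are equivalent, so
\[ |D'(0)|\le C_r\big(\sqrt{\tau_k}/h+h^{r-1}\big). \]
When $\tau_k>0$, take $h=s_0\tau_k^{1/(2r)}$ and use \eqref{E-D1}.
\end{proof}

\subsection{Families with a large mixed difference}

The difficulty is to prevent cancellation in $\Delta$. For power weights we arrange that all terms of a Laplace transform are positive.

\begin{lemma}\label{L-P}
In case (P), for every $k$ there is a $k$-cell family with $\int|\delta|\ge c^k/k!$.
\end{lemma}

\begin{proof}
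Let $F_0$ be uniform on $[-1,1]$. Divide $[1/2,1]$ into $k$ equal intervals. Let $b_j$ be the tent function on the $j$-th interval with slopes $\pm1/2$, so that $\int b_j=1/(32k^2)$. Put $h_j(x)=b_j(x)-b_j(-x)$. The resulting densities lie between $0$ and $1$, and the means vanish because $\int h_j=0$.

For $\omega>0$ we have $E_{F_\eps}e^{-\omega(X+1)}=L_0(\omega)+\sum_j\eps_jL_j(\omega)$, where
\[ 1\ge L_0(\omega)=\frac{1-e^{-2\omega}}{2\omega}\ge\frac1{1+2\omega},\qquad
L_j(\omega)=2\omega e^{-\omega}\int b_j(x)\sinh(\omega x)\,dx\ge\frac{\omega^2e^{-\omega}}{32k^2}. \]
Put $z=k^\beta$. The expansion of
\[ E_{F_\eps}e^{-z(S'+A')}=\prod_{n\ge2}\Big(L_0(za_n)+\sum_j\eps_jL_j(za_n)\Big) \]
into monomials has nonnegative coefficients. Keep only the $k!$ terms that match $\eps_1,\dots,\eps_k$ with the factors $n=k+1,\dots,2k$, and take $L_0$ from all other factors. For these $n$ we have $c_12^{-\beta}\le za_n\le c_2$. By \eqref{E-TR} and \eqref{E-PROD},
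\[ z\int|\delta|\ge\Delta E_{F_\eps}e^{-z(S'+A')}\ge k!\Big(\frac c{k^2}\Big)^k\prod_n\frac1{1+2za_n}\ge k!\Big(\frac c{k^2}\Big)^ke^{-Ck}. \]
The claim follows from $k!\ge(k/e)^k$.
\end{proof}

For geometric weights we give every cell almost the same Fourier coefficient at $k$ high frequencies, and almost none at the other frequencies that occur. The bounded Riesz products below are a device of Salem and Zygmund \cite{SZ}.

\begin{lemma}\label{L-G}
In case (G), for every large $k$ there is a $k$-cell family with $\int|\delta|\ge c^k/\sqrt{k!}$.
\end{lemma}

\begin{proof}
Write $\hat u(\xi)=\int e^{\ii\xi x}u(x)\,dx$. Put $t=k^7\rho^{-k-1}$, $\omega_n=\rho^nt$ and $\mathcal H=\{2,\dots,k+1\}$. Thus $\omega_n\ge k^7$ on $\mathcal H$. Choose an integer $L\ge1$, depending only on $\rho$, with $\rho^L/(1-\rho^L)\le(1-\rho)/2$. Define
\[ Q(x)=\frac1{10L}\sum_{l=1}^L\operatorname{Im}\prod_{n\in\mathcal H,\ n\equiv l\ (\mathrm{mod}\ L)}\Big(1+\frac{\ii}{\sqrt k}\cos\omega_nx\Big). \]
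Then $|Q|\le(1+1/k)^{k/2}/10<1/4$. Expand $Q$ into exponentials $e^{\ii\xi x}$. The absolute values of the coefficients sum to at most $e^{\sqrt k}$. There is no constant term. The \emph{principal} terms are $e^{\pm\ii\omega_nx}/(20L\sqrt k)$ for $n\in\mathcal H$. Every other term has $\xi=\pm(\omega_n+\xi')$, where $n\in\mathcal H$ and $\xi'$ is a nonempty signed sum of distinct members of $\{\omega_{n+L},\omega_{n+2L},\dots\}$ with indices in $\mathcal H$. By the choice of $L$,
\[ k^7/2\le|\xi'|\le(1-\rho)\omega_n/2. \]
Also $|\omega_n-\omega_m|\ge(1-\rho)\omega_n$ for $m\ne n$. So for large $k$, every term and every $\omega\in\{0,\omega_2,\omega_3,\dots\}$ satisfy
\begin{equation}\label{E-SEP}
|\xi+\omega|\ge k^6,
\end{equation}
unless the term is principal and $\xi=-\omega$.

Divide $[0,1/2]$ into equal intervals $I_1,\dots,I_k$. Let $\chi_j$ be the indicator of the middle half of $I_j$, convolved $k$ times with the uniform density on $[-k^{-3},k^{-3}]$. For large $k$ it is supported inside $I_j$, with $0\le\chi_j\le1$ and $\int\chi_j=1/(4k)$. For $|\xi|\ge k^6$, the transform of the uniform density is at most $k^{-3}$ in modulus, so $|\hat\chi_j(\xi)|$ and $|\hat\chi_j'(\xi)|$ are at most $k^{3-3k}$.

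Put $\vartheta=1/(80Lk^{3/2})$. By \eqref{E-SEP}, each of
\[ \int\chi_jQ,\qquad\int x\chi_jQ,\qquad\widehat{\chi_jQ}(\omega_n)-\vartheta\,\I(n\in\mathcal H)\quad(n\ge2) \]
has modulus at most $e^{\sqrt k}k^{3-3k}$. Let $u_j$, supported on $I_j$, be $\chi_jQ$ minus its orthogonal projection onto the affine functions in $L^2(I_j)$. This projection is bounded by $Ce^{\sqrt k}k^{5-3k}$. So for large $k$,
\begin{equation}\label{E-U}
|u_j|\le\tfrac38,\qquad\int u_j=\int xu_j=0,\qquad|\hat u_j(\omega_n)-\vartheta\,\I(n\in\mathcal H)|\le k^{-2k}\quad(n\ge2).
\end{equation}

Let $f_0(x)=\frac32(1-|x|)^2$ on $[-1,1]$. It is at least $3/8$ on $[0,1/2]$, so the densities $f_0+\sum_j\eps_ju_j$ form a $k$-cell family. Write $\phi_\eps$ for their characteristic functions. We have
\[ \phi_0(\omega)=\frac{6(\omega-\sin\omega)}{\omega^3}\ge\frac1{1+\omega^2}. \]
For $0<\omega\le4$ this follows from $\phi_0(\omega)\ge1-\omega^2/20$, and for $\omega\ge4$ from $\sin\omega\le1$.

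Only $O(k\log k)$ indices have $\omega_n\ge k^{-2k}$. Use \eqref{E-U} for these, and $|\hat u_j(\omega_n)|\le\omega_n$ for the rest. For large $k$ this gives
\[ \sum_{n\ge2}\big|\phi_\eps(\omega_n)-\phi_0(\omega_n)-\vartheta|\eps|\,\I(n\in\mathcal H)\big|\le k^{3-2k}. \]
Both $\phi_\eps(\omega_n)$ and its approximation here have modulus at most one, so
\[ \Big|E_{F_\eps}e^{\ii tS'}-\prod_{n\in\mathcal H}\big(\phi_0(\omega_n)+\vartheta|\eps|\big)\prod_{n>k+1}\phi_0(\omega_n)\Big|\le k^{3-2k}. \]
Applying $\Delta$ to the first product gives exactly $k!\,\vartheta^k$. The second product is at least $\exp(-C\log^2k)$. By \eqref{E-TR},
\[ t\int|\delta|\ge k!\,\vartheta^ke^{-C\log^2k}-2^kk^{3-2k}\ge c^kk^{-k/2}. \]
Since $t\le C^k$, the claim follows.
\end{proof}

\subsection{Proof of Theorem \ref{T-LOW}}

For all large $k$, Lemmas \ref{L-P} and \ref{L-G} give a family with $\int|\delta|\ge c^k(k!)^{-\gamma/2}$. By Lemma \ref{L-RED}, $\tau_k>0$ for large $k$, and hence for all $k$. If the second moment is bounded, the same lemma gives $\tau_k\ge c_r^k(k!)^{-\gamma r/(r-1)}$ for every $r\ge2$ and all large $k$. Since $r$ is arbitrary, the theorem follows. \qed

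\begin{remark}
Suppose that $R$ independent replications run in parallel. By Theorem \ref{T-UP} and a union bound, with probability tending to one as $R\to\infty$, none of them makes more than
\[ (1+o(1))\frac{\log R}{\gamma\log\log R} \]
calls. By Theorem \ref{T-LOW} and independence, no unbiased algorithm with bounded variance on $\Pa_M$ improves the constant $1/\gamma$ in the worst case. For the algorithm of \cite{HJM} at fixed $b$, the corresponding order is $\log R$ in case (G), and $R^{1/(\beta-1)}$ in case (P) with $\beta>2$.
\end{remark}

\section{The Pareto example}\label{S-EX}

Theorem \ref{T-LOW} does not apply to an algorithm written for one known law. We now exclude a bounded running time, in an algebraic model, for the example computed in \cite{HJM}. There $\bar F(x)=1\wedge x^{-4}$ for $x>0$, and $a_n=0.9^n$.

Consider a program with input $b$ that makes a bounded number of steps. A step may use a real constant, an arithmetic operation, a rational power, a comparison or a uniform random number. Draws from $F$ and evaluations of $F$ can be built from these. The output is a semialgebraic function of $b$ and of finitely many uniform variables.

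\begin{proposition}
In this example, there are no $b_1$, $m$ and semialgebraic $Z:(b_1,\infty)\times(0,1)^m\to\mathbb R$ such that, for all $b>b_1$, $Z(b,\cdot)$ is integrable with integral $P\{S>b\}$.
\end{proposition}

\begin{proof}
Suppose that $Z$ exists. We use two facts about globally subanalytic functions, a class that contains the semialgebraic ones. First, a parameterized integral of such a function, if it converges absolutely for all parameters, is a polynomial in globally subanalytic functions and logarithms of positive ones \cite{CLR}, \cite[Theorem 1.3]{CM}. Second, a globally subanalytic function of one variable has a convergent Puiseux expansion at infinity \cite{vdD}.

Hence $P\{S>b\}$ has an asymptotic expansion to all orders in terms $b^{-\sigma}\log^lb$, with $l\le d$ for some fixed $d$. As $z\downarrow0$, the integral $\int_1^\infty e^{-zb}b^{-\sigma}\log^lb\,db$ has an expansion in terms $z^{\sigma'}\log^jz$ with $j\le l+1$. To see this, substitute $v=zb$ and expand $e^{-v}$ on $[z,1]$. A bounded remainder that is $O(b^{-K-2})$ has a Laplace transform with $K$ continuous derivatives on $[0,\infty)$. Therefore
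\[ Ee^{-zS}=1-z\int_0^\infty e^{-zb}P\{S>b\}\,db \]
has an expansion to all orders in which no power of $\log z$ exceeds $d+1$.

On the other hand, $Ee^{-zX}=\mathcal E(z)-\frac16z^4\log z$, where $\mathcal E$ is entire and $\mathcal E(0)=1$. So $Ee^{-zS}=\Theta(z,z^4\log z)$ for the entire function
\[ \Theta(z,v)=\prod_n\Big(\mathcal E(a_nz)-\tfrac16a_n^4z^4\log a_n-\tfrac16a_n^4v\Big). \]
Every Taylor coefficient of $\Theta(0,v)=\prod_n(1-a_n^4v/6)$ is nonzero. Thus $z^{4j}\log^jz$ occurs in the expansion for every $j$. This contradicts the uniqueness of asymptotic expansions.
\end{proof}

\section*{Appendix}

\begin{proof}[Proof of Lemma \ref{L-GRID}]
Write $x_l=l/(m-|l|)$, so the grid runs from $1-m$ to $m-1$. Let $F^{(m)}$ be the distribution function that equals $0$ to the left of $1-m$, equals $F(x_l)$ on $[x_l,x_{l+1})$, and equals $1$ from $m-1$ on. Let $\phi_m$ be its characteristic function. Then
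\[ \phi(\omega)-\phi_m(\omega)=-\ii\omega\int e^{\ii\omega x}\big(F(x)-F^{(m)}(x)\big)\,dx. \]
Put $d(x)=F(x_{l+1})-F(x_l)$ on $[x_l,x_{l+1})$, and $d(x)=x^{-2}$ outside $[1-m,m-1)$. The grid values determine $d$, and $|F-F^{(m)}|\le Md$. A grid interval has length at most $2(1+|x|)^2/m$ for every $x$ in it. Hence
\[ \int d\le\frac2mE(1+|X|)^2+\frac2{m-1}\le\frac Cm. \]
Draw $V$ with density $d/\int d$, evaluate $F(V)$, and put
\[ D_m(\omega)=-\ii\omega e^{\ii\omega V}\,\frac{F(V)-F^{(m)}(V)}{d(V)}\int d. \]
This variable has the required mean and bound.
\end{proof}

\begin{proof}[Proof of Lemma \ref{L-CF}]
(a) For some phase $u$ we have $1-|\phi(\omega)|=E[1-\cos(\omega X-u)]$. Also $P\{|X|\le2M\}\ge1/2$. The set of $x\in[-2M,2M]$ with $1-\cos(\omega x-u)<\eta$ has measure $O(M\sqrt\eta)$, uniformly in $u$ and $|\omega|\ge1$. For a small $\eta=\eta(M)$, its probability is therefore at most $1/4$. So $1-|\phi(\omega)|\ge\eta/4$.

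(b) We may assume that $t>0$ and $m\ge1$. The norm of $\Gamma$ is the supremum of $E|P(X)|^2$ over $P(x)=\sum_jz_je^{\ii\omega_{n_j}x}$ with $\sum_j|z_j|^2=1$. We use Zygmund's inequality for lacunary series (see \cite{Rud}): if $k_j$ are positive integers with $k_{j+1}\ge4k_j$, then
\[ \Big\|\sum_jz_je^{\ii k_jx}\Big\|_{L^r(0,2\pi)}\le C\sqrt r\,\Big(\sum_j|z_j|^2\Big)^{1/2},\qquad r\ge2, \]
with an absolute constant $C$.

Split the frequencies $\omega_{n_j}\ge1$ into a number of groups depending only on $\rho$, so that successive ratios in each group are at least $4$. Their integer parts have the same property. Write each frequency as its integer part plus a remainder $\theta_j\in[0,1)$, and expand $e^{\ii\theta_jx}$ in powers of $x$. Applying the inequality to each power gives $\|P\|_{L^r(0,1)}\le C\sqrt r$. Translation changes only the phases of the $z_j$, so this bound holds on every unit interval. Since $|P|^2\le N$,
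\[ E|P(X)|^2\le N\cdot\frac M{N^p}+\Big(M\int_{-N}^N|P|^r\Big)^{2/r}\le M+Cr(2MN)^{2/r}. \]
Take $r=2\ell_N$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{L-DIFF}]
We have $\int|h|\le2M$. The characteristic function of $F_s$ is $\phi(\omega)+\ii s\omega\hat h(\omega)$, where $\hat h(\omega)=\int e^{\ii\omega x}h(x)\,dx$. Let $\Phi_{s,B}$ denote $\Phi_B$ under $F_s$. Since $\sum_na_n<\infty$, the product $\Phi_{s,\emptyset}(t)$ converges locally uniformly for complex $s$, and
\[ \partial_s^r\Phi_{s,\emptyset}(t)=(\ii t)^r\sum_{n_1,\dots,n_r\text{ distinct}}\Phi_{s,\{n_1,\dots,n_r\}}(t)\prod_ja_{n_j}\hat h(a_{n_j}t). \]
For $s\in[0,1]$ we have $F_s\in\D_M$. By Proposition \ref{P-LOC}, the sum is bounded and decays faster than every power of $|t|$, uniformly in $s$, $F$ and $G$. We may therefore differentiate the inversion formula
\[ \psi(s)-\psi(0)=\frac1{2\pi}\int e^{-\ii tb}\,\frac{\Phi_{s,\emptyset}(t)-\Phi_{0,\emptyset}(t)}{\ii t}\,dt \]
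under the integral sign. This gives $|\psi^{(r)}|\le C_r$. The stated formula follows on writing out $\hat h$ and integrating first over $t$.
\end{proof}

\end{document}
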